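# Short Proofs for General-Utility Markov Decision Processes in the Single-Trial Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we give short, self-contained proofs of the theorems of Santos, Sardinha and Melo (2025) on discounted general-utility Markov decision processes (GUMDPs) evaluated on one trajectory. First, we separate stationary, Markovian and non-Markovian policies by a single inequality on a GUMDP with two states and two actions, replacing a computer-assisted argument. Second, we derive their central result, the equivalence with the occupancy MDP, from one forward recursion. This removes the bijection between histories and occupancies used in the original proof, which we show to fail for some discount factors. Third, we obtain their NP-hardness result from a GUMDP with one state.

## 1 Introduction

Markov decision processes (MDPs) model sequential decisions whose costs add up over time (Puterman, 2014). Tasks such as exploration and imitation call instead for a non-linear function of the visitation frequencies, and GUMDPs provide for this (Hazan et al., 2019; Zahavy et al., 2021). With a non-linear objective, the expected cost of one trajectory may differ from the cost of the expected frequencies. Mutti et al. (2022; 2023) studied the former, *single-trial*, criterion over a finite horizon.

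Santos et al. (2025) developed the discounted theory in three theorems. Their Theorem 1 shows that dependence on time and dependence on history each give a strict improvement. Their Theorem 2 reduces the truncated problem to an "occupancy MDP". Their Theorem 3 establishes NP-hardness. However, the first proof takes several pages and ends in three Mathematica verifications. The second requires the history to be recoverable from the running occupancy, as does its later adaptation by Santos et al. (2026). We know of no other proofs of these statements.

We regard Theorem 2 as the main theorem, since the planning algorithm of Santos et al. (2025) rests on it. As that paper does not single out one result, we prove all three at full strength and keep their numbering. Our contributions are: (i) a smallest possible instance for Theorem 1, on which one inequality gives both separations; (ii) a proof of Theorem 2 that is valid for every discount factor, using the averaging device of Derman and Strauch (1966); and (iii) a one-state reduction for Theorem 3. The only result we take from the literature without proof is the NP-hardness of vertex cover.

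## 2 Background

### 2.1 General-utility Markov decision processes

A GUMDP $\mathcal M_f$ has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, transition probabilities $P^a(s,s')$, an initial distribution $p_0$, a discount factor $\gamma\in(0,1)$, and an objective $f:\Delta(\mathcal S\times\mathcal A)\to\mathbb R$ to be minimized.

A policy $\pi$ draws $a_t$ from $\pi_t(\cdot\mid h_t)$, where $h_t=(s_0,a_0,\dots,s_t)$ is the history. Given $(h_t,a_t)$, the next state has law $P^{a_t}(s_t,\cdot)$. We write $\Pi_{\rm NM}$ for the class of all policies. The Markovian policies, $\Pi_{\rm M}$, use only $(t,s_t)$, and the stationary policies, $\Pi_{\rm S}$, use only $s_t$. All three classes allow randomization. A superscript D restricts a class to deterministic policies.

### 2.2 The single-trial objectives

Let $e_{s,a}$ be the unit vector of the pair $(s,a)$, and let $w_t=\sum_{k<t}\gamma^k$. The empirical occupancy of a trajectory and its truncation at horizon $H\ge1$ are

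$$
\mathbf d=(1-\gamma)\sum_{t\ge0}\gamma^t e_{s_t,a_t},
\qquad
\mathbf d^H=\frac1{w_H}\sum_{t<H}\gamma^t e_{s_t,a_t}.
$$

The corresponding objectives are $F_1(\pi)=\mathbb E_\pi[f(\mathbf d)]$ and $F_{1,H}(\pi)=\mathbb E_\pi[f(\mathbf d^H)]$. The truncated optimality gap is

$$
\mathrm{OptGap}_H(\pi)=F_{1,H}(\pi)-\min_{\pi'\in\Pi_{\rm NM}}F_{1,H}(\pi').
$$

The proof of Theorem 2 shows that this minimum is attained. For an occupancy $d$, we abbreviate $d(s)=\sum_a d(s,a)$.

## 3 Single-Trial Policy Optimization Revisited

In this section, we state the three theorems and compare each argument with earlier work.

### 3.1 Time and memory both matter

We begin with the separation of policy classes (proof in Appendix A.1).

**Theorem 1.** *For every $\gamma\in(0,1)$, there is a GUMDP with two states, two actions and a Lipschitz convex objective in which:*

1. *some $\pi_{\rm M}\in\Pi_{\rm M}$ satisfies $F_1(\pi_{\rm M})<F_1(\pi)$ for all $\pi\in\Pi_{\rm S}$;*
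2. *some $\pi_{\rm NM}\in\Pi_{\rm NM}$ satisfies $F_1(\pi_{\rm NM})<F_1(\pi)$ for all $\pi\in\Pi_{\rm M}$.*

Intuitively, an initial coin toss sets a target, $0$ or $2\gamma$, for the discounted number of times the agent plays action $1$. A Markovian agent forgets the toss, so it does best by hitting the midpoint $\gamma$. A stationary agent cannot do even that, while an agent with memory can respond to the toss.

The observation that a Markovian policy cannot respond to a forgotten coin toss appears in Mannor and Tsitsiklis (2011, Theo. 2(a)), and it also underlies the example of Santos et al. (2025). What we add is an instance in which completing one square settles both items. For comparison, Appendix A.2 analyzes the three-state example of Santos et al. by hand as well.

**Remark 1 (The instance is minimal).** With one action there is only one policy. With one state, item 2 fails: for any $\pi$, some action sequence costs at most the mean $F_1(\pi)$, and playing that sequence is a Markovian policy.

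### 3.2 The occupancy MDP: Equivalence without a bijection

We recall the occupancy MDP $\mathcal M_{\rm O}$ of Santos et al. (2025). Summarize a history by its last state and its running occupancy:

$$
\phi(h_t)=\Big(s_t,\ \sum_{k<t}\gamma^k e_{s_k,a_k}\Big).
$$

For $0\le t\le H$, let $\mathcal X_t$ be the finite set of values of $\phi$ on $(\mathcal S\times\mathcal A)^t\times\mathcal S$. These layers are disjoint, because the entries of the running occupancy sum to $w_t$, which strictly increases with $t$. Their union is the state space of $\mathcal M_{\rm O}$.

The process starts at $(s_0,0)$ with $s_0\sim p_0$. From $(s,o)\in\mathcal X_t$ with $t<H$, it moves according to

$$
P^a_{\rm O}\big((s,o),(s',o')\big)=P^a(s,s')\,\mathbf 1\big(o'=o+\gamma^te_{s,a}\big).
$$

The only cost is $c_{\rm O}(s,o)=f(o/w_H)$, paid on reaching $\mathcal X_H$. A stationary policy $\sigma$ of $\mathcal M_{\rm O}$ assigns an action distribution $\sigma(\cdot\mid x)$ to each non-terminal state $x$. Its expected cost is $J_{\rm O}(\sigma)$, and $J^*_{\rm O}$ is the minimum of $J_{\rm O}$ over deterministic stationary policies.

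Policies pass between the two models as follows. A stationary policy $\sigma$ *lifts* to $\sigma\circ\phi\in\Pi_{\rm NM}$, which plays $\sigma(\cdot\mid\phi(h_t))$ for $t<H$ and a fixed action afterwards. Conversely, the stationary policy *associated* with $\pi\in\Pi_{\rm NM}$ is

$$
\pi_{\rm O}(a\mid x)=\mathbb P_\pi\big[a_t=a\mid\phi(h_t)=x\big],
\qquad x\in\mathcal X_t,\ t<H. \tag{1}
$$

If the conditioning event has probability zero, we use $\pi_t(a\mid h)$ for one chosen $h\in\phi^{-1}(x)$. In either case, $\pi_{\rm O}(\cdot\mid x)$ is a weighted average of the distributions $\pi_t(\cdot\mid h)$ over $h\in\phi^{-1}(x)$. Therefore

$$
(\sigma\circ\phi)_{\rm O}=\sigma. \tag{2}
$$

For the same reason, whenever $\phi$ is injective, (1) is exactly the correspondence used by Santos et al. We can now state the main theorem (proof in Appendix A.3).

**Theorem 2 (Equivalence of $\mathcal M_f$ and $\mathcal M_{\rm O}$).** *Fix any GUMDP and any horizon $H$. Every $\pi\in\Pi_{\rm NM}$ and every stationary policy $\sigma$ of $\mathcal M_{\rm O}$ satisfy*

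$$
\mathrm{OptGap}_H(\pi)=J_{\rm O}(\pi_{\rm O})-J^*_{\rm O},
\qquad
\mathrm{OptGap}_H(\sigma\circ\phi)=J_{\rm O}(\sigma)-J^*_{\rm O}.
$$

*Thus, for each $\epsilon\ge0$, any $\sigma$ with $J_{\rm O}(\sigma)-J_{\rm O}^*\le\epsilon$ lifts to a policy with $\mathrm{OptGap}_H\le\epsilon$. In particular, a minimizer of $J_{\rm O}$ lifts to a policy with gap zero.*

Intuitively, the cost depends only on the law of the final summary, and averaging a policy over histories with the same summary does not change that law.

The original proof has three stages: a Vandermonde lemma on exponentials, the injectivity of $\phi$, and a comparison of sums over whole trajectories. It also appeals to MDP theory for the existence of a deterministic optimum. Our proof replaces all of this with one recursion, and it uses no value functions or Bellman equations.

The ingredients are classical. Formula (1) is the construction of Derman and Strauch (1966); see also Puterman (2014, Theo. 5.5.1). Mannor and Tsitsiklis (2011, Theos. 5 and 6) invoke this principle for a state augmented by a scalar cumulative reward. Mutti et al. (2022) use it for the infinite-trials objective, but keep full histories for a single trial. Related state augmentations are justified by dynamic programming in Bäuerle and Rieder (2014) and Poiani et al. (2026). Removing randomization one state at a time is also standard. Our contribution here is to observe that these devices make injectivity unnecessary.

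**Remark 2 (The bijection can fail).** Proposition 2 of Santos et al. (2025) asserts a bijection between the histories with $t\le H-1$ and their summaries. Take one state, two actions $a,b$, a horizon $H\ge4$, and $\gamma=(\sqrt5-1)/2$, so that $\gamma+\gamma^2=1$. The action sequences $(a,b,b)$ and $(b,a,a)$ both have running occupancy $(1,1)$. There are then strictly fewer summaries than histories. The gap in the original argument is that the linear independence of exponential *functions* is applied at a single point.

The proposition does hold for rational $\gamma$, including the value $0.9$ in their experiments. Indeed, a collision makes $\gamma$ a root of a non-zero polynomial with coefficients in $\{-1,0,1\}$, and such a polynomial has no rational root in $(0,1)$. With definition (1), Theorem 2 holds in all cases.

**Remark 3 (Two by-products).** The proof shows that $f(\mathbf d^H)$ under $\pi$ has the same law as the terminal cost under $\pi_{\rm O}$. This recovers Lemma 4.4 of Santos et al. (2026), which was derived from the bijection. Also, the proof never uses $\gamma<1$. Hence Theorem 2 holds in the undiscounted finite-horizon case, which Santos et al. (2025) left unsettled. There the running occupancy is the vector of visit counts.

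### 3.3 Hardness with a single state

We end with the complexity result (proof in Appendix A.4).

**Theorem 3 (NP-hardness).** *Deciding from $\mathcal M_f$, $H$ and $\lambda$ whether some $\pi\in\Pi^{\rm D}_{\rm NM}$ has $F_{1,H}(\pi)\le\lambda$ is NP-hard. This remains so with one state, any fixed rational $\gamma\in(0,1)$, and a convex objective with Lipschitz gradient.*

Santos et al. (2025) reduce from subset sum, using a chain of states and coefficients that undo the discounting. Their proof is already short, so the gain here is modest. Our reduction needs no dynamics: the agent simply lists the vertices of a cover.

## 4 Conclusion & Limitations

The separation of policy classes follows from one inequality, the equivalence with the occupancy MDP from one recursion, and the hardness result from a GUMDP with one state. Two limitations remain: (i) the occupancy MDP can still have exponentially many states, so the shorter proof does not give a faster planner; and (ii) our hardness instances use many actions and a piecewise quadratic objective, whereas the original ones use two actions and a quadratic objective.

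## References

- N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 39(1):105–120, 2014.
- C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37(1):276–278, 1966.
- E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.
- S. Mannor and J. N. Tsitsiklis. Mean-variance optimization in Markov decision processes. arXiv:1104.5601, 2011.
- M. Mutti, R. De Santi, and M. Restelli. The importance of non-Markovianity in maximum state entropy exploration. *ICML*, 2022. arXiv:2202.03060.
- M. Mutti, R. De Santi, P. De Bartolomeis, and M. Restelli. Convex reinforcement learning in finite trials. *Journal of Machine Learning Research*, 24, 2023.
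- R. Poiani, M. Bernasconi, and A. Celli. Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.
- M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2014.
- P. P. Santos, A. Sardinha, and F. S. Melo. Solving general-utility Markov decision processes in the single-trial regime with online planning. arXiv:2505.15782, 2025. Numbering follows the ICLR 2026 version.
- P. P. Santos, F. Vital, A. Sardinha, and F. S. Melo. Risk-aware general-utility Markov decision processes. arXiv:2607.09298, 2026.
- T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

## A Supplementary materials for Sec. 3

### A.1 Proof of Theorem 1

*Proof.* Let $\mathcal S=\mathcal A=\{0,1\}$. The initial state is uniform, and every transition leads to state $0$. Take

$$
f(d)=\left(\frac{d(0,1)-2\gamma\,\big(d(1,0)+d(1,1)\big)}{1-\gamma}\right)^2 .
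$$

This is the square of a linear form, so it is convex and Lipschitz on the simplex. With $T=\sum_{t\ge1}\gamma^ta_t$, a trajectory costs $(a_0+T)^2$ if $s_0=0$, and $(T-2\gamma)^2$ if $s_0=1$.

Let $\pi$ be Markovian and put $p=\pi_0(1\mid0)$. Since $s_t=0$ for all $t\ge1$, the variable $T$ is independent of $(s_0,a_0)$. Hence

$$
F_1(\pi)\overset{(a)}{\ge}\frac p2+\frac12\,\mathbb E\big[T^2+(T-2\gamma)^2\big]
\overset{(b)}{=}\gamma^2+\frac p2+\mathbb E\big[(T-\gamma)^2\big], \tag{3}
$$

where (a) uses $(a_0+T)^2\ge a_0+T^2$, and (b) completes the square.

For item 1, let $\pi_{\rm M}$ play action $1$ at time $1$ and action $0$ at all other times. Then $a_0=0$ and $T=\gamma$, so $F_1(\pi_{\rm M})=\gamma^2$. A stationary policy has either $p>0$ or $T=0$ almost surely. In both cases, (3) gives $F_1(\pi)>\gamma^2$.

For item 2, let $\pi_{\rm NM}$ play $a_1=s_0$ and action $0$ at all other times. It pays $0$ if $s_0=0$ and $\gamma^2$ if $s_0=1$, so $F_1(\pi_{\rm NM})=\gamma^2/2$. By (3), every Markovian policy has $F_1(\pi)\ge\gamma^2$. $\square$

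### A.2 The original instance for Theorem 1

This subsection is not needed for the theorems. It verifies both separations with the instance and the two policies chosen by Santos et al. (2025), for every $\gamma\in(0,1)$.

Their process starts uniformly in $\{s^1,s^2\}$, and both of these states lead to $s^0$. At $s^0$, action $a^i$ leads to $s^i$ for $i=1,2$. The objective is $f(d)=d(s^1)^2+d(s^2)^2$.

Put $q=\gamma^2$. Let $\xi_k=1$ if $s_{2k}=s^1$ and $\xi_k=-1$ otherwise, and set $U=\sum_{k\ge1}q^k\xi_k$. Then

$$
\mathbf d(s^1)+\mathbf d(s^2)=\frac1{1+\gamma},
\qquad
\mathbf d(s^1)-\mathbf d(s^2)=(1-\gamma)(\xi_0+U).
$$

Thus $F_1$ is a strictly increasing affine function of $\mathbb E[(\xi_0+U)^2]$. Under a Markovian policy the $\xi_k$ are independent and $\mathbb E[\xi_0]=0$, so this expectation equals $1+\mathbb E[U^2]$.

Under a stationary policy, $\xi_1,\xi_2,\dots$ also share a common mean. All cross terms in $\mathbb E[U^2]$ are then non-negative, which gives $\mathbb E[U^2]\ge q^2$. The Markovian choice $\xi_k=(-1)^k$ for $k\ge1$ has $|U|=q/(1+q)<q$, proving item 1. The non-Markovian choice $\xi_k=(-1)^k\xi_0$ has $|\xi_0+U|=1/(1+q)<1$, proving item 2. $\square$

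### A.3 Proof of Theorem 2

*Proof.* Fix $\pi\in\Pi_{\rm NM}$, and let $\mu_t$ be the law of $x_t=\phi(h_t)$ under $\pi$. For $t<H$ and $y\in\mathcal X_{t+1}$,

$$
\begin{aligned}
\mu_{t+1}(y)
&\overset{(a)}{=}\sum_{x\in\mathcal X_t}\sum_{a\in\mathcal A}\mathbb P_\pi[x_t=x,\,a_t=a]\,P^a_{\rm O}(x,y)\\
&\overset{(b)}{=}\sum_{x\in\mathcal X_t}\sum_{a\in\mathcal A}\mu_t(x)\,\pi_{\rm O}(a\mid x)\,P^a_{\rm O}(x,y),
\end{aligned}\tag{4}
$$

where (a) holds because $x_{t+1}$ has law $P_{\rm O}^{a_t}(x_t,\cdot)$ given $(h_t,a_t)$, and (b) is definition (1).

The state laws of $\mathcal M_{\rm O}$ under $\pi_{\rm O}$ obey the same recursion and start from the same $\mu_0$. They therefore equal $\mu_0,\dots,\mu_H$. Since $f(\mathbf d^H)=c_{\rm O}(x_H)$, we obtain the first identity below, and (2) then gives the second:

$$
F_{1,H}(\pi)=J_{\rm O}(\pi_{\rm O}),
\qquad
F_{1,H}(\sigma\circ\phi)=J_{\rm O}(\sigma). \tag{5}
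$$

So $F_{1,H}$ and $J_{\rm O}$ take the same set of values.

The least of these values is $J_{\rm O}^*$. Indeed, when recursion (4) is run with a stationary policy $\sigma$, each distribution $\sigma(\cdot\mid x)$ enters at just one step, because the layers are disjoint. Hence $J_{\rm O}(\sigma)$ is affine in $\sigma(\cdot\mid x)$ when the other distributions are fixed, and some point mass does at least as well. Making this replacement at each of the finitely many states in turn yields a deterministic policy of no greater cost.

Subtracting the common minimum $J^*_{\rm O}$ from (5) proves the theorem. $\square$

### A.4 Proof of Theorem 3

*Proof.* Given a graph $(V,E)$ and an integer $1\le k\le|V|$, it is NP-hard to decide whether some set of at most $k$ vertices meets every edge (Karp, 1972).

Take one state $s$, the actions $\mathcal A=V$, the horizon $H=k$ and the threshold $\lambda=0$. With $\delta=\gamma^{k-1}/w_k$, let

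$$
f(d)=\sum_{\{u,v\}\in E}\max\{0,\ \delta-d(s,u)-d(s,v)\}^2 .
$$

This function is convex, is Lipschitz on the simplex, and has a Lipschitz gradient. For fixed rational $\gamma$, the instance can be written down in polynomial time.

Up to the horizon, a deterministic policy is a list of $k$ vertices, with repetitions allowed. Listed vertices have truncated occupancy at least $\delta$, and the others have occupancy zero. The term of an edge therefore vanishes exactly when one of its endpoints is listed. Hence $F_{1,H}(\pi)\le0$ if and only if the listed vertices form a vertex cover. $\square$
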